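# Sampling Limits for Stagewise Orthogonal Matching Pursuit, and the Critical False Discovery Rate 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise Orthogonal Matching Pursuit (StOMP) seeks a $k$-sparse solution of $y=\Phi x$ by alternating thresholding with least squares. We determine how far the choice of thresholds can improve its worst-case performance. The matrix $\Phi$ is $n\times N$ Gaussian, $x$ is fixed in advance, $k\ge\log^3N$, and $\nu=\sqrt{2\log(N/k)}$ exceeds a large constant. The limit is

$$\sqrt{n/k}=\nu-(1+o(1))\sqrt{2\log\nu}.$$

Below it, no threshold rule finds more than a small fraction of the support of a $\pm1$ signal, in any number of stages, while selecting at most $(1-\eta)n$ columns. Above it, false discovery rate thresholding at any fixed level $q<1/2$, run until it halts, recovers any given $k$-sparse signal exactly. Both statements hold with high probability. The limit lies strictly below the number of measurements needed by $\ell_1$ minimization.

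Donoho, Tsaig, Drori and Starck conjectured that $\pm1$ coefficients are approximately the worst case for StOMP. In this regime, for false discovery thresholding run until it halts, we show that the conjecture holds to first order **if and only if $q\le1/2$**. For false alarm thresholding it fails by an unbounded factor: some signals require order $k\log^{3/2}(N/k)$ measurements.

**Keywords:** compressed sensing, phase transition, least favorable signal, false discovery rate, false alarm rate, stepwise regression, minimax risk.

## 1 Introduction

Greedy methods for underdetermined linear systems are usually judged by simulation. Their performance depends on the sizes of the nonzero coefficients, so a guarantee for all signals requires knowing which coefficients are hardest.

Donoho, Tsaig, Drori and Starck [7] introduced StOMP with two threshold rules. One controls the false alarm rate (CFAR). The other controls the false discovery rate (CFDR), and they ran it at level $q=1/2$. They reported that StOMP can beat $\ell_1$ minimization on very underdetermined problems. They also conjectured [7, Section 8.2] that the *sign case*, with all nonzeros equal to $\pm1$, gives approximately the worst phase transition.

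We study both assertions for Gaussian matrices and large $N/k$, and we bound what any other threshold rule could achieve. The table gives the results, with factors $1+o(1)$ on the correction terms suppressed. The precise assumptions and success criteria are in Sections 2–4.

| Rule | Signals | Critical value of $\sqrt{n/k}$ |
|---|---|---|
| Any rule, any number of stages | signs | at least $\nu-\sqrt{2\log\nu}$ |
| CFDR, $q<1/2$, run until it halts | worst case | $\nu-\sqrt{2\log\nu}$ |
| CFDR, $q=1/2$, run until it halts | worst case | at most $\nu-\sqrt{\log\nu}$ |
| CFDR, $q=1/2$, fixed $S\ge2$ stages | signs | $\nu-\sqrt{\log\nu}$ |
| CFDR, $q>1/2$ | worst case | at least $(\sqrt{c(q)}-o(1))\nu$, with $c(q)>1$ |
| CFAR, designed for $S\ge2$ stages | worst case | at least $(S^{-1/4}-o(1))\nu^{3/2}$ |

Here is the intuition for the value $1/2$. Selecting a true coordinate removes interference and makes the remaining coordinates easier to see. Selecting a false one lets least squares absorb part of the signal not yet found. Near the transition the two effects have the same size, so that

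*one false discovery cancels one true discovery.*

Section 2 fixes the setting, and Sections 3 and 4 state the results. Section 5 gives an exact finite-sample model for the matched filter output at every stage. Sections 6 and 7 use it to prove the theorems. Section 8 discusses related work, and the appendices prove the lemmas of Section 5.

## 2 Preliminaries

### 2.1 The Procedure

The entries of $\Phi$ are iid $N(0,1/n)$, and its columns are $\phi_1,\dots,\phi_N$. The vector $x\ne0$ is deterministic and supported in a set $T$ of size $k$. Indices outside $T$ are *null*. A *sign vector* has $|x_j|=1$ throughout $T$.

Start from $I_0=\emptyset$ and $r_0=y=\Phi x$. Stage $s$ computes

$$Z_s(j)=\sqrt n\,\frac{\langle\phi_j,r_{s-1}\rangle}{\|r_{s-1}\|},\qquad J_s=\{j:|Z_s(j)|\ge t_s\},\qquad I_s=I_{s-1}\cup J_s .$$

The new residual $r_s$ is the component of $y$ orthogonal to the columns in $I_s$. The procedure halts when $J_s=\emptyset$ or $r_s=0$, and returns the least-squares coefficients on $I_s$.

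Following [7, Section 6.4], for $0<\eta<1/2$ we call a run *$\eta$-successful* if at some stage

$$|T\setminus I_s|\le\eta k\quad\text{and}\quad |I_s|\le(1-\eta)n .$$

### 2.2 Threshold Rules

A *threshold rule* chooses $t_s>0$ as a measurable function of $y$, of $Z_1,\dots,Z_s$, and of the columns already selected. The function may be designed with knowledge of $x$. Orthogonal Matching Pursuit (OMP) is the rule $t_s=\max_j|Z_s(j)|$.

Put $G(t)=P\{|N(0,1)|\ge t\}$, and recall that $G(t)\le e^{-t^2/2}$.

- **CFDR at level $q\in(0,1)$** is the Benjamini–Hochberg rule [4]. Let $t(i)=G^{-1}(qi/N)$. Let $m_s$ be the largest $i$ for which at least $i$ of the $|Z_s(j)|$ reach $t(i)$, and set $t_s=t(m_s)$. Then $|J_s|=m_s$. If there is no such $i$, nothing is selected. We write $\kappa=q/(1-q)$.
- **CFAR designed for $S$ stages** uses the constant threshold given by $G(t_s)=(n-k)/(S(N-k))$, as in [7, Section 4.3].

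### 2.3 Conventions

The parameters $q,\varepsilon,\eta,c,S$ are fixed, with $0<\varepsilon<1$. Constants $C,C_1,C_2,c'$ are positive and depend only on these parameters. **Throughout the paper**

$$\log^3N\le k\le n\le N,\qquad \nu=\sqrt{2\log(N/k)}\ge\nu_0,$$

where $\nu_0$ is a sufficiently large constant depending on the fixed parameters.

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $N\to\infty$, uniformly in $k,n,x$ and the rule. This covers both $k=o(N)$ and a small fixed ratio $k/N$. The symbol $o(1)$ refers to $\nu\to\infty$. A subscript $B$ on a norm or inner product restricts it to the coordinates in $B$. We often use

$$\sqrt{\log N/k}\le 2/\nu^2,\qquad t(i)^2\le\nu^2+2\log\frac{k}{qi}. \tag{2.1}$$

In particular, $t(\lceil k/\nu\rceil)\le\nu+1$.

## 3 Phase Transitions at Extreme Sparsity

### 3.1 The Best Possible Transition

**Theorem 1 (Lower Bound).** *Let $x$ be a sign vector and $\sqrt{n/k}\le\nu-(1+\varepsilon)\sqrt{2\log\nu}$. For any threshold rule, w.h.p. every stage with $|I_s|\le(1-\eta)n$ has $|I_s\cap T|\le2k/\nu$.*

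The bound is attained by a rule that knows neither $k$ nor the coefficient sizes.

**Theorem 2 (Exact Recovery).** *Let $q\le1/2$. Put $\gamma=1$ if $q<1/2$, and $\gamma=1/2$ if $q=1/2$. Suppose that*

$$\sqrt{n/k}\ge\nu-(1-\varepsilon)\sqrt{2\gamma\log\nu}.$$

*For any $x$ with at most $k$ nonzeros, w.h.p. StOMP with CFDR thresholding halts within $k$ stages, selects at most $Ck$ columns, and returns $x$ exactly. Moreover, after each stage $s$,*

$$\|x\|^2_{T\setminus I_s}\le(1-1/\nu)^s\|x\|^2 .$$

There is no restriction on the dynamic range of $x$. At fixed $k/N$, a number of stages independent of $N$ captures any prescribed fraction of the energy.

At $q=1/2$ the smaller correction term is the true one when the number of stages is fixed.

**Theorem 3 (The Critical Level).** *Let $x$ be a sign vector, use CFDR with $q=1/2$, and fix $S$.*

*(a) If $\sqrt{n/k}\le\nu-(1+\varepsilon)\sqrt{\log\nu}$, then w.h.p. the run is not $\eta$-successful within $S$ stages.*

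*(b) If $\sqrt{n/k}\ge\nu-(1-\varepsilon)\sqrt{\log\nu}$, then w.h.p. it is $\eta$-successful within two stages.*

### 3.2 Comparison with $\ell_1$ Minimization

Let $\delta=n/N$ and $\rho=k/n$. The weak phase transition $\rho_{\ell_1}(\delta)$ is given [2, 6] by

$$\delta=\min_{t\ge0}\big\{\zeta(1+t^2)+(1-\zeta)\,\mathbb E(|N(0,1)|-t)_+^2\big\},\qquad\zeta=\delta\rho_{\ell_1}(\delta).$$

**Corollary 3.1.** *Let $q\le1/2$. For every sufficiently small $\delta$ there is $\rho>\rho_{\ell_1}(\delta)$ such that, when $n/N\to\delta$ and $k/n\to\rho$, CFDR StOMP recovers any given $k$-sparse vector exactly with probability tending to 1.*

**Proof.** Write $\zeta=e^{-\nu^2/2}$. The expectation above is at least $c'(1+t)^{-3}e^{-t^2/2}$. For $t^2\le\nu^2-12\log\nu$, this exceeds $2\zeta\nu^2$. Hence $1/\rho_{\ell_1}\ge\nu^2-12\log\nu>(\nu-1)^2$. The hypothesis of Theorem 2 therefore holds strictly at $\rho_{\ell_1}(\delta)$, and so also at slightly larger $\rho$. □

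## 4 Variations

For the remaining rules, the sign case is not the worst. Say that StOMP *stalls* if w.h.p. every $I_s$ with $|I_s|\le(1-\eta)n$ misses at least $c'k$ nonzeros, where $c'>0$ does not depend on $\eta$.

### 4.1 False Discovery Rates Above 1/2

For $q>1/2$, so that $\kappa>1$, define

$$c(q)=\sup_{\kappa^{-1/2}<f<1}\Big(f+\frac{1-f}{\kappa f^2}\Big)^{-1}.$$

Each term of the supremum exceeds 1. For example, $c(0.9)\ge18/13$. Taking $f=\kappa^{-1/3}$ shows that $c(q)\ge\kappa^{1/3}/2$, which is unbounded as $q\to1$.

**Theorem 4.** *Use CFDR with $q>1/2$, and let $n=\lfloor ck\nu^2\rfloor$ with $1<c<c(q)$. On a sign vector, w.h.p. the first stage is $\eta$-successful. However, there is a $k$-sparse vector with only two nonzero magnitudes on which StOMP stalls.*

### 4.2 False Alarm Control

**Theorem 5.** *Use CFAR designed for $S\ge2$ stages.*

*(a) Let $n=\lfloor ck\nu^2\rfloor$ for any fixed $c>1$. On a sign vector, w.h.p. the first stage is $\eta$-successful. If the nonzeros are instead iid $N(0,1)$, independent of $\Phi$, then StOMP stalls.*

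*(b) Let $k\nu^2\le n\le ck\nu^3$ with $c<S^{-1/2}$. There is a $k$-sparse vector on which StOMP stalls.*

Since $\ell_1$ minimization needs about $k\nu^2$ measurements, the advantage of CFAR observed in [7] for Gaussian coefficients does not persist as $\delta\to0$.

## 5 An Exact Gaussian Model

### 5.1 Signal and Interference

At the start of stage $s$, let

$$A_s=I_{s-1}^c,\qquad E_s=\|x\|_{A_s}^2,\qquad\theta_s=\|r_{s-1}\|^{-2}.$$

**Lemma 5.1.** *Fix any threshold rule. On an enlarged probability space there are vectors $\xi_s\sim N(0,\mathrm{Id}_N)$, each independent of the earlier stages and of $\theta_s$ jointly, with the following properties. Put $U_1=\xi_1$ and*

$$U_{s+1}=\lambda_sU_s+\sqrt{1-\lambda_s^2}\,\xi_{s+1},\qquad\lambda_s=\sqrt{\theta_s/\theta_{s+1}} .$$

*At every stage reached, there is a scalar $\beta_s$ such that*

$$Z_s(j)=\beta_sx_j+U_s(j)\quad(j\in A_s),\qquad\beta_sE_s+\langle x,U_s\rangle_{A_s}=\sqrt{n/\theta_s}. \tag{5.1}$$

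*If $J_s\ne\emptyset$, $E_{s+1}>0$ and $|I_s|<n$, then*

$$\frac{\theta_{s+1}}{\theta_s}=1+\frac1{\chi_s}\Big(\|Z_s\|_{J_s}^2+\frac{\langle x,Z_s\rangle_{J_s}^2}{E_{s+1}}\Big), \tag{5.2}$$

*where, given the past, $\chi_s$ is chi-squared with $n-|I_s|$ degrees of freedom.*

We call $\beta_sx_j$ the *drift* of coordinate $j$.

### 5.2 Behavior Over All Stages

Define a clock by $\tau_1=0$ and

$$\tau_{s+1}-\tau_s=\min\{\log(\theta_{s+1}/\theta_s),\,20\log N\}.$$

Let $T^*\subset T$ hold the $\lceil k/\log\nu\rceil$ largest $|x_j|$, with ties broken deterministically. We set $\operatorname{sgn}0=1$.

**Lemma 5.2.** *There are independent stationary Ornstein–Uhlenbeck processes $X_1,\dots,X_N$, with covariance $e^{-|\tau-\tau'|/2}$, such that w.h.p. the following hold at all stages.*

*(a) $\|U_s-X(\tau_s)\|_\infty\le N^{-3}$, $\;|\chi_s-n+|I_s||\le Cn/\nu^2$, and $\|y\|^2=(1+O(\nu^{-2}))\|x\|^2$.*

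*(b) $\|U_s\|_T\le2\sqrt k$, and $\|U_s\|_B^2\le C(|B|\log\nu+k/\nu^2)$ for all $B\subset T$.*

*(c) For every $t\ge0$, at least $(1-1/\nu)NG(t)-k/\nu$ null indices have $|U_s(j)|\ge t$.*

*(d) If $\tau_s-\tau_r>40/\nu$, at most $k/\nu$ indices have both $|U_r(j)|\ge\nu-1$ and $|U_s(j)|\ge\nu-1$.*

*(e) For $\gamma\in\{1/2,1\}$, at least $2k\nu^{-\gamma+\varepsilon/4}$ indices $j\in T^*$ have $\operatorname{sgn}(x_j)U_s(j)\ge(1-\varepsilon/2)\sqrt{2\gamma\log\nu}$.*

We record two consequences. From (5.1) and (b),

$$\Big|\beta_s-\frac{\sqrt{n/\theta_s}}{E_s}\Big|\le2\sqrt{k/E_s}. \tag{5.3}$$

Also, $I_s$ contains every null index with $|U_s(j)|\ge t_s$, and $NG(\nu-1)\ge c'ke^\nu/\nu$. So (c) gives

$$t_s>\nu-1\quad\text{whenever }|I_s|\le k\nu^3. \tag{5.4}$$

We also need the maximal inequality

$$P\{\sup_{\tau\le L}|X_j(\tau)|\ge u\}\le4(1+Lu^2)e^{-u^2/2},\qquad u\ge1. \tag{5.5}$$

To obtain it, write $X_j(\tau)=e^{-\tau/2}W(e^\tau)$ for a Brownian motion $W$. Apply the reflection principle on $0\le\tau\le u^{-2}$, and use stationarity.

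### 5.3 False Discoveries

Write $b_s=|J_s\cap T|$ and $V_s=|J_s\setminus T|$.

**Lemma 5.3.** *Under CFDR, w.h.p. every stage satisfies*

$$V_s\le qm_s+8\sqrt{m_s\log N},\qquad\|Z_s\|^2_{J_s\setminus T}\le(\nu^2+2\nu)V_s+Ck/\nu^2 .$$

*Consequently $m_s\le Ck$ and $V_s\le\kappa b_s+Ck/\nu^2$. If $q\le1/2$, then w.h.p. also $|I_s|\le Ck$ for all $s\le k$.*

From now on we work on the event of Lemma 5.2 and, under CFDR, on that of Lemma 5.3.

## 6 The Failure Phase

### 6.1 A Trap

Once the drift of a group of coordinates is too small, no later choice of thresholds recovers that group.

**Lemma 6.1.** *Suppose $n\le k\nu^3$ and $\|x\|^2\le k\nu^2$. Let $T'\subset T$ be a fixed set on which $|x_j|\le1$, and suppose $\mathcal E=\|x\|_{T'}^2\ge c'k$. Put $a=(1+\varepsilon)\sqrt{2\log\nu}$. For any threshold rule, w.h.p. the following holds. If, for $s_0=1$ or $s_0=2$,*

$$|T'\cap I_{s_0-1}|\le k/\nu\quad\text{and}\quad\sqrt{n/\theta_{s_0}}\le\mathcal E(\nu-a),$$

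*then $|T'\cap I_s|\le2k/\nu$ whenever $|I_s|\le(1-\eta)n$.*

**Proof.** Let $M_j=\sup_{\tau\le\nu^{10}}|X_j(\tau)|$, and define

$$B=\Big\{j\in T':\ \sup_{\tau\le11\log\nu}|X_j(\tau)|\ge(1+\varepsilon/2)\sqrt{2\log\nu}\ \text{ or }\ M_j\ge\nu/4\Big\}.$$

By (5.5), the indices of $T'$ belong to $B$ independently, each with probability at most $1/(2\nu)$. Also by (5.5), the sum $\sum_{j\le N}M_j^21_{\{M_j>2\nu\}}$ has mean and variance at most $N\nu^Ce^{-2\nu^2}\le k/2$. Chebyshev's inequality shows that w.h.p.

$$|B|\le k/\nu,\qquad\sum_{j\in I}M_j^2\le5n\nu^2\quad\text{for all }|I|\le n .$$

*The clock.* Suppose stage $s$ is reached with $|I_{s-1}|\le(1-\eta)n$ and $E_s\ge\mathcal E/2$. We show by induction that $\tau_s\le\nu^{10}$.

For $r<s$, (5.3) and $\theta_r\ge\theta_1$ give $|\beta_r|\le C\nu^{5/2}$. The induction hypothesis gives $|U_r(j)|\le M_j+1$. The sets $J_r$ are disjoint, so

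$$\sum_{r<s}\|Z_r\|_{J_r}^2\le C\nu^5\|x\|^2+Cn\nu^2\le Cn\nu^7 .$$

In (5.2) we have $\chi_r\ge\eta n/2$. By Cauchy–Schwarz, the bracket there is at most $C\nu^2\|Z_r\|_{J_r}^2$. Hence

$$\sum_{r<s}(\theta_{r+1}/\theta_r-1)\le C\nu^9 .$$

This gives $\tau_s\le\nu^{10}$. It also gives $\tau_2\le10\log\nu$.

*The selections.* We show by induction that $T'\cap I_s\subset I_{s_0-1}\cup B$ as long as $|I_s|\le(1-\eta)n$. Suppose this holds before stage $s\ge s_0$. Then $E_s\ge\mathcal E-2k/\nu$, and (5.3) yields

$$|\beta_s|\le(\nu-a)e^{-(\tau_s-\tau_{s_0})/2}+C .$$

By (5.4), any $j\in T'\cap J_s$ has $|X_j(\tau_s)|\ge\nu-2-|\beta_s|$. If $\tau_s\le\tau_{s_0}+2$, this is at least $a-C$, and $\tau_s\le11\log\nu$. Otherwise it is at least $\nu/4$, and $\tau_s\le\nu^{10}$. In both cases $j\in B$. □

### 6.2 Proof of Theorem 1

Take $T'=T$, $\mathcal E=k$ and $s_0=1$. We have $\sqrt{n/\theta_1}\le\sqrt{nk}\,(1+C/\nu^2)$. So Lemma 6.1 applies with $\varepsilon/2$ in place of $\varepsilon$. □

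### 6.3 Proof of Theorem 4

When $n\ge k\nu^2$, (5.3) and Lemma 5.2(a) give

$$\beta_1=(1+o(1))\sqrt n/\|x\|. \tag{6.1}$$

By Lemma 5.2(b), only $O(k/\nu^2)$ indices of $T$ have $|U_1(j)|$ above a given positive multiple of $\nu$.

For a sign vector the drift has size $(\sqrt c+o(1))\nu$. So all but $O(k/\nu^2)$ indices of $T$ have $|Z_1(j)|\ge\nu+1$, and by (2.1) these are selected. Since $m_1\le Ck$, the first stage is $\eta$-successful.

*The example.* Choose $f\in(\kappa^{-1/2},1)$ such that

$$w=\frac1c-P>f,\qquad\text{where }P=\frac{1-f}{\kappa f^2}.$$

Split $T$ into $T''$, of size $k''=\lfloor cPk\rfloor$, and $T'$, of size $k'=k-k''$. Thus

$$k''=(P+o(1))n/\nu^2,\qquad k'=(w+o(1))n/\nu^2 .$$

Let $x=1$ on $T'$. On $T''$ let $x$ be the positive constant that makes $\|x\|^2=k'/f$.

By (6.1), the squared drift is $(f/w+o(1))\nu^2$ on $T'$ and $(\kappa f^2+o(1))\nu^2$ on $T''$. Here $f/w<1<\kappa f^2$. We may assume $|I_1|\le(1-\eta)n$, since otherwise there is nothing to prove. Then $\nu-1<t_1\le\nu+1$ by (5.4) and (2.1). So $J_1\cap T$ differs from $T''$ in $O(k/\nu^2)$ places.

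Lemma 5.2(c) gives $V_1\ge(1-1/\nu)qm_1-k/\nu$, and hence $V_1\ge(\kappa-o(1))k''$. The terms of (5.2) therefore satisfy

$$\frac{\|Z_1\|^2_{J_1\setminus T}}n\ge\kappa P-o(1),\qquad\frac{\|Z_1\|^2_{J_1\cap T}}n=1-f+o(1),\qquad\frac{\langle x,Z_1\rangle_{J_1}^2}{nE_2}=\frac{(1-f)^2}f+o(1).$$

Since $\chi_1\le(1+o(1))n$, we obtain

$$\theta_2/\theta_1\ge1/f+\kappa P-o(1)=f^{-2}-o(1).$$

It follows that

$$\sqrt{n/\theta_2}\le(f+o(1))\sqrt n\,\|x\|=\big(\sqrt{f/w}+o(1)\big)k'\nu .$$

Lemma 6.1 applies with $s_0=2$ and $\mathcal E=k'$. All but $2k/\nu$ indices of $T'$ are missed. □

### 6.4 Proof of Theorem 5

Here $k\nu^2\le n\le k\nu^3$, so $\nu-1<t_1\le\nu$. The null columns are independent of $y$. Thus $V_1$ is binomial, and $V_1=(1+o(1))n/S$ w.h.p. Success on sign vectors follows from (6.1) as before.

For the examples below, $E_2>0$, and keeping only the null terms in (5.2) gives

$$\theta_2/\theta_1\ge(1-o(1))\nu^2/S,\qquad\sqrt{n/\theta_2}\le(1+o(1))\sqrt{Sn}\,\|x\|/\nu. \tag{6.2}$$

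For (a), condition on the coefficients. The rule is scale invariant, so we may rescale to $\|x\|^2=4ck$. Let $T'=\{j\in T:|x_j|\le1\}$. By the law of large numbers, $|T'|\ge\mathcal E\ge c'k$ w.h.p. Since $\beta_1=(1/2+o(1))\nu$, stage 1 selects $O(k/\nu^2)$ indices of $T'$. By (6.2), $\sqrt{n/\theta_2}=O(k)$. Lemma 6.1 applies.

For (b), choose $d>1$ with $dc\sqrt S<1$. Let $x=1$ on a set $T'$ of size $k-1$, and choose the last nonzero so that $\|x\|=d\sqrt n/\nu$. Then $\beta_1=(1/d+o(1))\nu$, so again stage 1 selects $O(k/\nu^2)$ indices of $T'$. By (6.2), $\sqrt{n/\theta_2}\le(dc\sqrt S+o(1))k\nu$. Lemma 6.1 applies. □

## 7 The Success Phase and Its Boundary

### 7.1 Proof of Theorem 2

Put $a=(1-\varepsilon)\sqrt{2\gamma\log\nu}$, so that $n\ge k(\nu-a)^2$. We track three quantities:

$$h_s=\theta_sE_s,\qquad g_s=\frac{|T\cap I_{s-1}|}k,\qquad p_s=1-\frac{E_{s+1}}{E_s}.$$

The first is the ratio of missed energy to residual energy, and measures the damage done by false discoveries. The last is the fraction of the missed energy that stage $s$ captures.

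Let $D_s=\beta_s^2E_s$. If $h_s\le3$, then (5.3) gives

$$\beta_s>0,\qquad D_s=(1+O(1/\nu))\,n/h_s. \tag{7.1}$$

The next lemma says that progress limits the damage. The one after it says that limited damage forces progress.

**Lemma 7.1.** *There is a constant $C_1\ge1$ with the following property. Put $h_0=1+C_1/\nu$ and $\tilde\kappa=\kappa+C_1\log\nu/\nu$. If $s\le k$, $h_s\le3$ and $1/\nu\le p_s<1$, then*

$$h_{s+1}\le\max(h_s,h_0)\,(1+\tilde\kappa\,b_s/k).$$

**Proof.** Drop the subscript $s$. Cauchy–Schwarz gives $\langle x,Z\rangle_J^2\le pE\|Z\|_{J\cap T}^2$. Multiplying (5.2) by $(1-p)h$ therefore gives

$$h_{s+1}\le(1-p)h+\frac h\chi\big(\|Z\|_{J\cap T}^2+\|Z\|_{J\setminus T}^2\big).$$

Since $|I_s|\le Ck$, we have $\chi\ge(1-C/\nu^2)n$. By (5.1) and Lemma 5.2(b),

$$\|Z\|_{J\cap T}^2\le(1+1/\nu)pD+(1+\nu)\|U\|_{J\cap T}^2\le(1+1/\nu)pD+C(\nu b\log\nu+k/\nu).$$

By Lemma 5.3,

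$$\|Z\|_{J\setminus T}^2\le(\nu^2+2\nu)\kappa b+Ck .$$

Now use (7.1) and $k\nu^2/n\le1+\log\nu/\nu$ to get

$$h_{s+1}\le(1-p)h+p\Big(1+\frac C\nu\Big)+\Big(\kappa h+\frac{C\log\nu}\nu\Big)\frac bk+\frac C{\nu^2}.$$

The last term is at most $Cp/\nu$, and the claim follows. □

**Lemma 7.2.** *If stage $s$ is reached and $h_s\le h_0e^{\tilde\kappa g_s}$, then $p_s\ge1/\nu$.*

**Proof.** Since $\kappa\le1$, the hypothesis implies $h_s\le3$. Drop the subscript $s$, and let $R=T\setminus I_s$ and $d_j=\beta|x_j|$.

By maximality of $m$, the $i$-th largest unselected $|Z(j)|$ is below $t(m+i)\le t(i)$. So (2.1) gives

$$\sum_{j\in R}(|Z(j)|-\nu)_+^2\le\sum_{i\le k}2\log\frac k{qi}\le Ck .$$

Using $\|U\|_T\le2\sqrt k$ and then Cauchy–Schwarz, we obtain

$$\sum_{j\in R}(d_j-\nu)_+^2\le Ck,\qquad\sum_{j\in R}(d_j^2-\nu^2)_+\le C\nu k. \tag{7.2}$$

Suppose that $p<1/\nu$. Since $\sum_Rd_j^2=(1-p)D$, (7.1) and (7.2) imply

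$$\sum_{j\in R}\min(d_j,\nu)^2\ge k(\nu-a)^2e^{-\tilde\kappa g}-C\nu k. \tag{7.3}$$

*Few true coordinates were selected earlier.* The left side of (7.3) is at most $(1-g)k\nu^2$. Hence

$$e^{-\kappa g}-1+g\le C\log\nu/\nu .$$

The left side here is at least $(1-\kappa)g$, and it is at least $g^2/3$ when $\kappa=1$. In both cases,

$$g\le C\nu^{-\gamma}\log\nu. \tag{7.4}$$

*Many drifts are near $\nu$.* By (7.4), $e^{-\tilde\kappa g}\ge1-g-1/\nu$. So the right side of (7.3) is at least $(1-g)k(\nu-a)^2-C_2\nu k$.

Put $a'=a+C_2+1$, and let $\ell$ count the $j\in R$ with $d_j\ge\nu-a'$. The left side of (7.3) is at most $(1-g)k(\nu-a')^2+2\nu a'\ell$. Moreover,

$$(1-g)\big[(\nu-a)^2-(\nu-a')^2\big]\ge(C_2+1)\nu .$$

It follows that $\ell\ge k/(2a')\ge|T^*|$. Since $T^*$ holds the largest coefficients, $d_j\ge\nu-a'$ for every $j\in T^*$.

*Enough of these cross the threshold.* At most $gk$ of the indices in Lemma 5.2(e) were selected earlier. By (7.4), at least $k\nu^{-\gamma+\varepsilon/4}$ remain. Each of them has

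$$|Z(j)|\ge\nu-a'+(1-\varepsilon/2)\sqrt{2\gamma\log\nu}\ge\nu+1\ge t(\lceil k/\nu\rceil).$$

There are more than $k/\nu$ such indices, so CFDR selects them all. Thus $pD\ge k\nu^{-1+\varepsilon/4}(\nu-a')^2$. But (7.2) gives $(1-p)D\le k\nu^2+C\nu k$. Together these contradict $p<1/\nu$. □

We can now finish the proof. By Lemma 5.2(a), $h_1\le h_0$. The two lemmas then show inductively that, as long as $E_s>0$,

$$h_s\le h_0e^{\tilde\kappa g_s}\quad\text{and}\quad p_s\ge1/\nu .$$

Each such stage selects a nonzero coordinate, so $s\le k$ throughout the induction. Within $k$ stages, $I_s$ contains the support and $|I_s|\le Ck<n$. Almost surely any $n$ columns of $\Phi$ are independent, so least squares returns $x$. □

### 7.2 Proof of Theorem 3

**(a)** Put $\mu=\sqrt{n/k}$. By Theorem 1 we may assume $\mu\ge\nu/2$. Let

$$B=\{j\in T:\sup_{\tau\le1}|X_j(\tau)|\ge(1+\varepsilon/2)\sqrt{\log\nu}\}.$$

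By (5.5), $|B|\le k/\sqrt\nu$ w.h.p. We show by induction that $T\cap I_s\subset B$ for $s\le S$.

Suppose this holds before stage $s$, so that $g_s\le\nu^{-1/2}$. For $r<s$, Lemma 5.3 gives $m_r\le3k/\sqrt\nu$, and (5.3) gives $|\beta_r|\le2\nu$. Now apply (5.2), using (5.4) for the lower bound and Lemmas 5.2(b) and 5.3 for the upper bound:

$$1+m_r/k\le\theta_{r+1}/\theta_r\le1+C/\sqrt\nu. \tag{7.5}$$

In particular, $\tau_s\le1$ and $\tau_{r+1}-\tau_r\ge m_r/(2k)$.

By Lemma 5.2(c), at least $m_r/2-Ck/\nu$ null indices have $|U_r(j)|\ge t_r$. Each lies in $J_r$ unless it was selected at an earlier stage $r'$. The stages with $\tau_r-\tau_{r'}\le40/\nu$ selected at most $80k/\nu$ indices in total. By Lemma 5.2(d), each other stage accounts for at most $k/\nu$ of them.

Hence $V_r\ge m_r/2-Ck/\nu$, which gives $m_r\ge2b_r-Ck/\nu$. By (7.5), $\theta_s/\theta_1\ge1+2g_s-C/\nu$. Since $(1-g)^2(1+2g)\ge1-3g^2$, (5.3) gives

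$$|\beta_s|\le\frac{\mu(1+C/\nu^2)}{(1-g_s)\sqrt{1+2g_s-C/\nu}}+3\le\mu+C .$$

Any $j\in T\cap J_s$ therefore has $|X_j(\tau_s)|\ge\nu-\mu-C$, and so lies in $B$.

**(b)** By (5.3), $\beta_1\ge\nu-(1-\varepsilon)\sqrt{\log\nu}-C$. Lemma 5.2(e) and (2.1) then give $g_2\ge\nu^{-1/2+\varepsilon/4}$. The size condition holds by Lemma 5.3, so we are done if $g_2\ge1-\eta$.

Otherwise, the bound on $h_2$ from Section 7.1 gives

$$(1-g_2)h_2\le\exp(-g_2^2/2+C\log\nu/\nu).$$

By (5.3),

$$\beta_2\ge\frac{\mu}{\sqrt{(1-g_2)h_2}}-C\ge\nu+\nu^{\varepsilon/4}.$$

The first inequality of (7.2) now shows that $|T\setminus I_2|\le Ck\nu^{-\varepsilon/2}\le\eta k$. □

## 8 Related Work

### 8.1 Sparse Normal Means

The limit in Theorems 1 and 2 can be written

$$n=k\big(\nu^2-(2+o(1))\nu\sqrt{2\log\nu}\big).$$

The right side is the two-term expansion of the minimax risk for estimating a $k$-sparse mean in unit Gaussian noise; see Johnstone [11] and Guo, Weng and Maleki [10]. The analogy drawn in [7] between undersampling and noise is thus accurate to second order.

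Abramovich, Benjamini, Donoho and Johnstone [1] proved that FDR thresholding of directly observed sparse means is asymptotically minimax exactly when $q\le1/2$. Theorems 2 and 4 find the same boundary for an iterative procedure on noiseless, undersampled data.

### 8.2 Sparse Recovery

Tropp and Gilbert [15] proved that OMP succeeds with $O(k\log N)$ Gaussian measurements. Fletcher and Rangan [9] reduced this to about $2k\log(N-k)$. Maleki and Donoho [13] used constant amplitudes as an empirically least favorable case when tuning iterative algorithms.

Other methods are known to cross the $\ell_1$ transition. Reweighted $\ell_1$ does so for certain coefficient distributions [12]. The closest result is due to Donoho, Johnstone and Montanari [6], who show that approximate message passing has its transition at the minimax risk of its denoiser. That result concerns mean squared error at fixed $k/N$, with a denoiser tuned to $k/N$. Theorem 2 gives exact recovery with no such tuning, and holds down to $k=\log^3N$.

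### 8.3 Mathematical Analysis

The reversed-martingale covariance of null correlations appears in [7, Section 7], and a related inverse Gram matrix calculation appears in [7, Appendix C]. Fletcher and Rangan [9] represented null correlations by Brownian motion. Successive Gaussian conditioning is standard in the analysis of message passing [3]. Lemma 5.1 combines these ideas.

The deletion argument behind Lemma 5.3 adapts the usual leave-one-out analysis of the Benjamini–Hochberg rule [5] and its higher-moment version [8].

### 8.4 Fine Points

- We use the Gaussian ensemble. The main ensemble of [7] has normalized columns, and we do not prove our results for it.
- The results require $\nu\ge\nu_0$, and we have not estimated $\nu_0$. They do not contradict simulations at moderate $\delta$.
- For $q=1/2$ and unlimited stages, our bounds on the second-order term differ by a factor $\sqrt2$.
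- We do not claim that the lower bounds in Theorems 4 and 5 are sharp.

## 9 Summary

For Gaussian matrices with $N/k$ large and $k\ge\log^3N$, the best worst-case transition available to StOMP is $\sqrt{n/k}\approx\nu-\sqrt{2\log\nu}$. False discovery control at any fixed level below $1/2$ attains it, and sign vectors are then least favorable to second order. At level $1/2$ they remain least favorable to first order. Above $1/2$, and under false alarm control, the false discoveries of the first stage can conceal a constant fraction of the support at sample sizes where sign vectors succeed at once.

## Appendices

### A: Proof of Lemma 5.1

Let $L_s$ be the span of $y$ and the columns in $I_{s-1}$. Let $\mathcal F_s$ contain the history before stage $s$, the projections of all columns on $L_s$, and the auxiliary Gaussians introduced so far. Then $Z_s$ and $J_s$ are $\mathcal F_s$-measurable. Let $\Gamma$ have columns $\Gamma_j=\sqrt n\,P_{L_s^\perp}\phi_j$, for $j\in A_s$.

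Along with the lemma, we prove the following claim by induction. Given $\mathcal F_s$, the $n-|I_{s-1}|-1$ rows of $\Gamma$, in an orthonormal basis of $L_s^\perp$, are independent with law

$$N\big(0,\ \mathrm{Id}-x_{A_s}x_{A_s}^T/E_s\big).$$

For $s=1$, write

$$\Phi=yx^T/E_1+\Phi(\mathrm{Id}-xx^T/E_1).$$

The second term is independent of $y$. By rotation invariance, its row in the direction of $y$ is independent of its rows in $y^\perp$. This proves the claim. It also shows that $Z_1$ is a multiple of $x$ plus a standard Gaussian vector in $x^\perp$. Adding an independent Gaussian component along $x$ produces $\xi_1$.

For the induction step, write $J=J_s$, $A'=A_{s+1}$, $E'=E_{s+1}$, $Z=Z_s$ and $u=r_{s-1}/\|r_{s-1}\|$. After the previously selected columns are projected out, $\sqrt n\,\phi_j$ becomes $Z(j)u+\Gamma_j$.

The rows of $\Gamma_J$ have covariance $\Sigma=\mathrm{Id}-x_Jx_J^T/E_s$, whose inverse is $\mathrm{Id}+x_Jx_J^T/E'$. Since $|I_s|<n$, the matrix $\Gamma_J$ almost surely has full column rank. Put

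$$v=\Gamma_J(\Gamma_J^T\Gamma_J)^{-1}Z_J .$$

The vector $u-v$ is orthogonal to $Z(j)u+\Gamma_j$ for every $j\in J$. It also lies in the span of these vectors and $u$. Hence

$$r_s=\|r_{s-1}\|\,\frac{u-v}{1+\|v\|^2},\qquad\frac{\theta_{s+1}}{\theta_s}=1+\|v\|^2=1+Z_J^T(\Gamma_J^T\Gamma_J)^{-1}Z_J .$$

We use a standard fact [14, Theorem 3.2.12]. If $W$ is an $m\times m$ Wishart matrix with $d\ge m$ degrees of freedom and nonsingular covariance $\Sigma$, and $z\ne0$ is fixed, then $z^T\Sigma^{-1}z/z^TW^{-1}z$ is chi-squared with $d-m+1$ degrees of freedom. This gives (5.2).

Next condition on $\Gamma_J$. Each row of $\Gamma$ is a standard Gaussian vector conditioned to be orthogonal to $x_{A_s}$. Therefore

$$\Gamma_{A'}=-\Gamma_Jx_Jx_{A'}^T/E'+\tilde\Gamma,$$

where $\tilde\Gamma$ is independent of $\Gamma_J$ and has independent $N(0,\mathrm{Id}-x_{A'}x_{A'}^T/E')$ rows.

Projection on $L_{s+1}^\perp$ removes the first term. The projection of $\tilde\Gamma$ on $L_{s+1}^\perp$ is independent of its projection on the span of $\Gamma_J$. This proves the claim for $s+1$.

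Finally, on $A'$ we have

$$Z_{s+1}=\lambda_s(Z-\Gamma_{A'}^Tv),\qquad\lambda_s\|v\|=\sqrt{1-\lambda_s^2}.$$

Given $\mathcal F_s$ and $\Gamma_J$, the vector $-\tilde\Gamma^Tv/\|v\|$ is standard Gaussian in the hyperplane orthogonal to $x_{A'}$. Complete it to $\xi_{s+1}\sim N(0,\mathrm{Id}_N)$ using independent Gaussians. Then $Z_{s+1}-U_{s+1}$ is a multiple of $x$ on $A'$. The second identity in (5.1) follows from $\langle x,Z_s\rangle_{A_s}=\sqrt n\,\|r_{s-1}\|$. □

### B: Proof of Lemma 5.2

Define $\tilde U_s$ by the recursion of Lemma 5.1, with $\lambda_s$ replaced by

$$\max(\lambda_s,N^{-10})=e^{-(\tau_{s+1}-\tau_s)/2}.$$

Each time step is determined before the next $\xi$ is drawn. We may therefore interpolate with independent Ornstein–Uhlenbeck bridges, and continue freely after the last stage. This gives a stationary process $X$ with $X(\tau_s)=\tilde U_s$.

There are at most $N$ stages, so $\tau_s\le N^2$. W.h.p. all coordinates of the $\xi_s$, and of $X$ on $[0,N^2]$, are at most $N/2$ in absolute value. Each stage then adds at most $N^{-9}$ to $\|U_s-\tilde U_s\|_\infty$. This proves the first part of (a). The other parts follow from chi-squared tail bounds and (2.1).

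Place a grid of spacing $N^{-8}$ on $[0,N^2]$. By Gaussian increment bounds, w.h.p. every $U_s$ is within $N^{-3}$, in sup norm, of the value of $X$ at the grid time nearest $\tau_s$. It therefore suffices to check (b), (c) and (e) for one standard Gaussian vector, allowing this perturbation, with failure probability $O(N^{-11})$. For (d) we check pairs of grid times, with failure probability $O(N^{-21})$.

**(b)** We have $P\{\chi_b^2\ge u\}\le2^{b/2}e^{-u/4}$, which gives the first assertion. The inequality $(eK/b)^b\le e^K$, with $K=k/\nu^2$, gives

$$\binom Mb\le(M\nu^2/k)^b\,e^{k/\nu^2}. \tag{B.1}$$

A union bound using (B.1) with $M=k$ gives the second assertion.

**(c)** A binomial variable with mean $\Lambda$ is at least

$$\Lambda-\sqrt{40\Lambda\log N}\ \ge\ \Big(1-\frac1{2\nu}\Big)\Lambda-20\nu\log N,$$

except with probability $N^{-20}$. Apply this with $\Lambda=(N-k)G(t+N^{-3})$, at the levels $t$ for which $NG(t)$ is a positive integer. Intermediate levels cost at most 1. The assertion follows because $k/N\le1/(2\nu)$ and $k\ge\log^3N$.

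**(d)** At the two grid times, the correlation $\lambda$ is at most $1-16/\nu$. Suppose both values exceed $\nu-2$ in size. Then their sum or their difference exceeds $2(\nu-2)$ in size, which has probability at most

$$2\exp\big(-(\nu-2)^2/(1+\lambda)\big)\le2e^{-\nu}k/N .$$

By Chernoff's bound, more than $k/\nu$ such indices occur with probability at most $e^{-k/\nu}$.

**(e)** The count is binomial. Its mean is at least

$$c'k\nu^{-\gamma+3\varepsilon/8}/\log^2\nu\ \ge\ 4k\nu^{-\gamma+\varepsilon/4}.$$

It falls below half its mean with probability at most $e^{-k/(2\nu)}$. □

### C: Proof of Lemma 5.3

Fix a stage $s$ and a set $K$ of null indices. Consider the run in which the columns in $K$ are replaced by zero. The vector $y$ is unchanged.

Lowering unselected statistics to zero does not change the Benjamini–Hochberg selection. So on the event $K\subset J_s$, the two runs agree before stage $s$. The statistics of the original columns in $K$ against the modified residual are iid $N(0,1)$, and are independent of the modified run. If also $m_s=m$, they all reach $t(m)$ in absolute value, which has probability $(qm/N)^{|K|}$.

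This argument remains valid when some other null columns are already zero. We can therefore apply it to several stages, starting from the last. Sum over the possible sets $K$, and write $(V)_r=V(V-1)\cdots(V-r+1)$. For any set $\mathcal S$ of stages and any integers $i_s\ge1$, $r_s\ge0$, we obtain

$$\mathbb E\prod_{s\in\mathcal S}(V_s)_{r_s}1_{\{m_s=i_s\}}\le\prod_{s\in\mathcal S}(qi_s)^{r_s}. \tag{C.1}$$

*One stage.* Take $r=\lceil3\sqrt{m\log N}\rceil$. The event $\{m_s=m,\ V_s>qm+2r\}$ forces $r\le m$ and $(V_s)_r\ge(qm+r)^r$. By (C.1), its probability is at most

$$(1+r/m)^{-r}\le2^{-r^2/m}\le N^{-6}.$$

A union bound over $s,m\le N$ proves the first assertion. The stated consequences follow from $m_s=b_s+V_s$ and (2.1).

*Energy.* For $|K|=r$, the same deletion argument and Chernoff's bound give

$$P\{J_s\setminus T=K,\ \|Z_s\|_K^2\ge u\}\le P\{\chi_r^2\ge u\}\le\nu^{r/2}e^{-(1-1/\nu)u/2}.$$

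Take $u=(\nu^2+2\nu)r+Ck/\nu^2$. By (B.1) with $M=N$, the sum over all such $K$ is at most $N^{-3}$ when $C$ is large. Now sum over $r$ and $s$.

*All stages.* Let $q\le1/2$, and call stage $s$ *bad* if $V_s>3m_s/4$. Take $r_s=\lfloor i_s/8\rfloor$ in (C.1). The probability that all stages in $\mathcal S$ are bad, with sizes $i_s$, is then at most $\prod_{s\in\mathcal S}(4/5)^{\lfloor i_s/8\rfloor}$. Therefore

$$\mathbb E\exp\Big(\frac1{100}\sum_{s\le k\text{ bad}}m_s\Big)\le\Big(1+\sum_{i\ge1}e^{i/100}(4/5)^{\lfloor i/8\rfloor}\Big)^k\le C^k .$$

By Markov's inequality, w.h.p. the bad stages among the first $k$ select at most $Ck$ indices. Every other stage has $m_s\le4b_s$, and $\sum_sb_s\le k$. □

## References

[1] F. Abramovich, Y. Benjamini, D.L. Donoho and I.M. Johnstone (2006) Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34**.

[2] D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp (2014) Living on the edge: phase transitions in convex programs with random data. *Information and Inference* **3**.

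[3] M. Bayati and A. Montanari (2011) The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* **57**.

[4] Y. Benjamini and Y. Hochberg (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* **57**.

[5] Y. Benjamini and D. Yekutieli (2001) The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29**.

[6] D.L. Donoho, I.M. Johnstone and A. Montanari (2013) Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory* **59**.

[7] D.L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck (2006) Sparse solution of underdetermined linear equations by stagewise orthogonal matching pursuit. Preprint, March 2006. Section numbers refer to this version.

[8] J.A. Ferreira and A.H. Zwinderman (2006) On the Benjamini–Hochberg method. *Ann. Statist.* **34**.

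[9] A.K. Fletcher and S. Rangan (2011) Orthogonal matching pursuit: a Brownian motion analysis. arXiv:1105.5853.

[10] Y. Guo, H. Weng and A. Maleki (2022) Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

[11] I.M. Johnstone (1994) On minimax estimation of a sparse normal mean vector. *Ann. Statist.* **22**, 271–289.

[12] M.A. Khajehnejad, W. Xu, A.S. Avestimehr and B. Hassibi (2011) Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396.

[13] A. Maleki and D.L. Donoho (2009) Optimally tuned iterative reconstruction algorithms for compressed sensing. arXiv:0909.0777.

[14] R.J. Muirhead (1982) *Aspects of Multivariate Statistical Theory*. Wiley.

[15] J.A. Tropp and A.C. Gilbert (2007) Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory* **53**.
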